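# Wasserstein Projection Pursuit for Unlinked Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a linear model from a sample of covariates and a separate sample of responses. Such data determine only the set of coefficient vectors that reproduce the law of the response. For independent covariates with arbitrary, different laws, the size of this set has been an open problem. We prove that it has at most $2^d d!$ elements whenever the $d$ covariates have moments of all orders and at most one is Gaussian. The bound is attained, and the set can be infinite if either hypothesis is dropped. For subgaussian covariates and coefficients bounded away from zero, we then show that a Wasserstein projection pursuit returns $2^d d!$ candidates, one of which is within $O_P(n^{-1/(2d)})$ of the truth. Neither the length of the list nor the rate can be improved in general.

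## 1 Introduction

Supervised learning usually assumes that each response comes attached to its covariates. The attachment is lost when records are anonymised, or when covariates and responses are collected in different surveys. In *unlinked linear regression*, one knows that $Y=\beta^\top X+\xi$ and knows the law of the noise $\xi$, but observes only separate samples of $X$ and of $Y$. One must therefore find a direction along which the covariates, after adding noise, are distributed like the responses.

There may be many such directions. If $X$ is standard Gaussian, only $\|\beta\|_2$ can be learnt. If its coordinates are i.i.d., non-Gaussian and have all moments, a theorem of Marcinkiewicz [Mar39] shows that $\beta$ is determined up to signs and order. Linnik showed that this can fail without the moment assumption (see [KLR73, Chapter 2]).

Covariates seldom share a common law, however. Balabdaoui, Slawski and Steffani [BSS25] take up the identifiability problem for independent covariates with different laws. They show that the i.i.d. theorems do not carry over, and obtain results under parametric assumptions or fourth-moment conditions. The general case remains open there. To our knowledge, it was not even known whether the number of solutions is finite.

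On the estimation side, Azadkia and Balabdaoui [AB24] prove consistency and asymptotic normality of a deconvolution estimator, assuming identifiability and regularity at the true parameter. Deconvolution in this model is studied further in [BDD25]. For shuffled regression, [TPC+20] bound by $d!$ the number of solutions of $d$ power-sum equations. That bound concerns a generic design matrix, rather than a given population law. Chen, De and Servedio [CDS20] read power sums of $\beta$ from cumulants of $Y$ when the covariates are i.i.d. Rigollet and Weed [RW19] use minimum Wasserstein deconvolution for uncoupled isotonic regression.

Our estimator adapts the Wasserstein projection pursuit of Mukherjee, Mukherjee and Ghoshdastidar [MMG23]. Their analysis has two parts. First, empirical projections are close to their population laws in all directions at once. Second, shrinking independent variables and adding them cannot create non-Gaussianity, so that extremal directions can be extracted one after another.

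We carry the first part over to unlinked regression. The law of the response replaces their Gaussian reference, and we use the 1-Wasserstein distance for its faster empirical convergence. Our count of solutions rests on a fact that resembles the second principle: a response cannot be rebuilt from strictly shrunken copies of its own independent summands unless they are all Gaussian.

**Our contributions.** We show that the "at most one Gaussian" condition of independent component analysis [Com94] also governs unlinked regression. For covariates with all moments it leaves at most $2^d d!$ solutions, and this is sharp. For subgaussian covariates we then cover $\mathbb R^d$ by $2^d d!$ cones, on each of which the law of the response determines $\beta$, and we find the optimal Hölder exponent of this dependence. This gives a list estimator with rate $n^{-1/(2d)}$, which we match with a lower bound. For symmetric i.i.d. covariates we also determine the minimax rate when coefficients are allowed to vanish.

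## 2 Set-up

Let $X=(X_1,\dots,X_d)$ have an unknown law $\Psi$, and let $\xi$ be independent of $X$ with a known law $\nu$. Write $b\sharp\Psi$ for the law of $b^\top X$, and $P_b=(b\sharp\Psi)*\nu$. We observe $n$ i.i.d. draws from $\Psi$ and, independently, $n$ i.i.d. draws from $P_\beta$. Their empirical measures are $\Psi_n$ and $Q_n$.

**Definition 1.** The *solution set* of $\beta$ is $\mathcal B(\beta)=\{b\in\mathbb R^d:P_b=P_\beta\}$.

**Assumption 1.** The variables $X_1,\dots,X_d$ are independent and non-constant, they have moments of all orders, and at most one is Gaussian.

Solutions need not be rearrangements of each other, as the next example shows.

**Example 1.** Let $X_j$ be uniform on $m_j\ge2$ points with unit spacing, centred at zero. For a permutation $\pi$, put
$$b_{\pi(i)}=\pm\prod_{l<i}m_{\pi(l)}.$$
By uniqueness of mixed-radix expansions, $b^\top X$ is uniform on $\prod_jm_j$ centred points with unit spacing, whatever the permutation and signs. These $2^dd!$ vectors are distinct, since $|b_{\pi(i)}|$ increases strictly with $i$. For $(m_1,m_2)=(2,3)$ they are $(\pm1,\pm2)$ and $(\pm3,\pm1)$.

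To count solutions we record moments in formal power series. Let $\tilde X_j$ be the difference of two independent copies of $X_j$, and set
$$g_j(\zeta)=\sum_{r\ge0}\frac{\mathbb E\tilde X_j^{2r}}{(2r)!}\,\zeta^r=1+\operatorname{Var}(X_j)\zeta+\cdots .$$

**Definition 2.** For a formal power series $G$, let
$$T(G)=\Big\{t\in[0,\infty)^d:\ \prod_{j=1}^dg_j(t_j\zeta)=G(\zeta)\Big\}.$$

For estimation we need lighter tails.

**Assumption 2.** Assumption 1 holds, $\mathbb Ee^{cX_j^2}<\infty$ for some $c>0$ and all $j$, and $\mathbb E|\xi|^3<\infty$.

The characteristic function $\varphi_j$ of $X_j$ is then entire of order at most two. By Hadamard's factorisation theorem it has a complex zero unless $X_j$ is Gaussian. Put
$$\lambda_j=\max\{1/|z|:\varphi_j(z)=0\},$$
with $\lambda_j=0$ for a Gaussian. We regard $\lambda_j$ as a measure of non-Gaussianity. The characteristic function of $b^\top X$ is $\phi_b(z)=\prod_j\varphi_j(b_jz)$, so its non-Gaussianity is $\max_j\lambda_j|b_j|$.

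**Definition 3.** Given signs $s\in\{\pm1\}^d$ and a permutation $\pi$, the associated *chamber* is
$$\big\{b:\ s_jb_j\ge0\text{ for all }j,\quad \lambda_{\pi(1)}|b_{\pi(1)}|\ge\dots\ge\lambda_{\pi(d)}|b_{\pi(d)}|\big\}.$$

The $2^dd!$ chambers are closed and cover $\mathbb R^d$. Our estimator does not need to know them.

We study two settings under Assumption 2, each with a parameter set $\Theta$ and an exponent $q$.

* **General setting.** Here $\Theta=\{b:\rho\le|b_j|\le R\text{ for all }j\}$ with $0<\rho<R$, and $q=d$.
* **Symmetric setting.** The $X_j$ are i.i.d., symmetric and non-Gaussian, and $\Theta=[-R,R]^d$. Let $r_1<r_2<\cdots$ be the orders of the non-zero cumulants of $X_1$, of which there are infinitely many by [Mar39]. Here $q=r_d$.

We write $d_{W_1}$ for the 1-Wasserstein distance, which on the line is the $L^1$ distance between distribution functions. Distances between vectors are in the sup norm. Constants $c,C$ may depend on $d,\Psi,\nu,\Theta$, but not on $n$ or $\beta$.

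## 3 Main results

The count rests on an extremal property: every solution uses some covariate as heavily as any solution does.

**Proposition 1.** *Under Assumption 1, $T(G)$ is compact, and every $t\in T(G)$ has an index $j$ with $t_j=\max_{s\in T(G)}s_j$.*

Removing that covariate and repeating gives our first theorem. The theorems and Proposition 1 are proved in Section 5.

**Theorem 1 (Independent covariates leave finitely many solutions).** *Under Assumption 1, for every noise law $\nu$ and every $\beta\in\mathbb R^d$,*
$$|\mathcal B(\beta)|\le2^d\,d!.$$

Example 1 attains the bound for every $d$. The noise need not have any moments, and the covariates need not be determined by theirs. A change of variables extends the theorem to any invertible linear image of $X$.

If two covariates are standard Gaussian, rotating their coefficients gives a circle of solutions. The moment condition is also needed. We show this in Appendix A with a law of the type introduced by Linnik.

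**Proposition 2.** *For every $k$, there are four i.i.d. non-Gaussian covariates with finite $k$th moments and a vector $\beta$ such that $\mathcal B(\beta)$ is infinite.*

To estimate the solutions, we need to pass from closeness of laws to closeness of coefficients.

**Theorem 2 (Close responses imply close coefficients within a chamber).** *In either setting there is a constant $C$ such that all $a,b\in\Theta$ lying in a common chamber satisfy*
$$\|a-b\|_\infty^{\,q}\le C\,d_{W_1}(P_a,P_b).$$

This suggests pursuing directions with a small value of the index
$$\widehat W(b)=d_{W_1}\big(Q_n,\,(b\sharp\Psi_n)*\nu\big).$$
The following standard estimate plays the role of the uniform approximation theorem of [MMG23].

**Proposition 3.** *In either setting, for every $\beta\in\Theta$,*
$$\mathbb E\sup_{b\in\Theta}\big|\widehat W(b)-d_{W_1}(P_\beta,P_b)\big|\le C/\sqrt n.$$

We can now describe the procedure. Fix $A\ge1$ and let
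$$S=\{b\in\Theta:\widehat W(b)\le A/\sqrt n\}.$$
Take $\hat b_1$ to minimise $\widehat W$ over $\Theta$, and stop if $S$ is empty. Otherwise apply the farthest-point rule of [Gon85]:
$$\hat b_l\in\operatorname*{argmax}_{b\in S}\ \min_{i<l}\|b-\hat b_i\|_\infty,\qquad 2\le l\le2^dd!.$$
Proposition 3 and the next corollary are proved in Appendix B.

**Corollary 1 (The pursuit finds every solution).** *In either setting, for every $\beta\in\Theta$, with probability at least $1-C/A$,*
$$\max_{b\in\mathcal B(\beta)\cap\Theta}\ \min_l\|b-\hat b_l\|_\infty\le CA^{1/q}\,n^{-1/(2q)}.$$
*In the symmetric setting, on the same event, $\hat b_1$ alone is this close to a signed permutation of $\beta$.*

By Example 1, no shorter list can be consistent for all designs and parameter sets of the general setting. A longer list does not improve the rate.

**Theorem 3 (The rates are optimal).** *In either setting, suppose that the covariates are i.i.d. and $\nu=N(0,\sigma^2)$ with $\sigma>0$. For every $L$ there is $c_L>0$ such that, for all $n$, every procedure returning a list $\mathcal L$ of at most $L$ vectors satisfies*
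$$\sup_{\beta\in\Theta}\ \mathbb P_\beta\Big(\min_{b\in\mathcal L}\|b-\beta\|_\infty>c_L\,n^{-1/(2q)}\Big)\ge\frac12 .$$
*This holds even when $\Psi$ is known.*

Thus $n^{-1/(2d)}$ is achievable for every design of the general setting, and is the exact rate for every i.i.d. design there under Gaussian noise. Vanishing coefficients can make the problem harder. For Rademacher or centred uniform covariates all even cumulants are non-zero, so the rate over $[-R,R]^d$ is $n^{-1/(4d)}$.

## 4 Conclusion

We have determined how ambiguous unlinked linear regression can be for independent covariates with all moments. For subgaussian covariates we have also found the worst-case rate at which the solutions can be located.

Our estimation results are statistical and concern fixed $d$. The constant in Theorem 2 comes from a compactness argument and is not explicit, and we make no claim that the non-convex index can be optimised efficiently. We also do not know the optimal rate under Assumption 1 alone.

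## 5 Proofs

### 5.1 Proof of Proposition 1

We use three classical theorems (see [Luk70]).

* *Hadamard:* a zero-free entire function of finite order is the exponential of a polynomial.
* *Marcinkiewicz:* a characteristic function of that form belongs to a Gaussian or a constant.
* *Cramér:* if a sum of two independent non-constant variables is Gaussian, so are both summands.

Reaching Gaussianity through these theorems is a standard route in characterisation problems [KLR73].

*Proof.* The set $T(G)$ is defined by polynomial equations, so it is closed. The linear coefficient of $G$ fixes $\sum_jt_j\operatorname{Var}(X_j)$, so $T(G)$ is bounded, and has at most one point if $d=1$. Assume now that $d\ge2$ and $T(G)\neq\emptyset$, and put $\tau_j=\max_{s\in T(G)}s_j$.

Suppose that some $t\in T(G)$ has $t_j<\tau_j$ for every $j$. Then every $\tau_j$ is positive, and $t_j\le\theta\tau_j$ for some $\theta\in(0,1)$. Write $\ll$ for coefficientwise inequality. Each $g_j$ has non-negative coefficients and constant term one. Using a solution that attains $\tau_j$, we get $g_j(\tau_j\zeta)\ll G(\zeta)$. Hence
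$$G(\zeta)=\prod_jg_j(t_j\zeta)\ll G(\theta\zeta)^d.\tag{1}$$

We first show that $G$ converges. Let $G_N$ be its truncation at degree $N$. Choose $N_0$ with $\theta^{N_0}3^d<1$, and then $x_0>0$ with $G_{N_0}(x_0)\le2$. The series $G^d$ and $G_N^d$ agree up to degree $N$. Applying (1) to the coefficients of degrees $N_0+1,\dots,N$ therefore gives
$$G_N(x)\le2+\theta^{N_0}G_N(x)^d\qquad(0\le x\le x_0,\ N>N_0).$$
So $G_N$ never takes the value $3$ on $[0,x_0]$. Since $G_N(0)=1$, continuity gives $G_N(x_0)<3$, and thus $G(x_0)\le3$.

Iterating (1) yields $G(x_0\theta^{-k})\le3^{d^k}$ for all $k$. Hence $G$ is entire of finite order. So is every $g_j$, because $g_j(\tau_j\zeta)\ll G(\zeta)$ and $\tau_j>0$. All the formal identities defining $T(G)$ are now identities of entire functions. In particular, every zero of $g_j(\tau_j\zeta)$ is a zero of $G$.

Suppose that $G(\zeta_0)=0$. Then $g_j(t_j\zeta_0)=0$ for some $j$. So $(t_j/\tau_j)\zeta_0$ is a zero of $G$ of modulus at most $\theta|\zeta_0|$. Repeating this produces zeros tending to the origin, contrary to $G(0)=1$.

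Therefore $G$ has no zeros, and neither does any $g_j$. Since $g_j(-z^2)$ is the characteristic function of $\tilde X_j$, the three theorems above make every $X_j$ Gaussian. As $d\ge2$, this contradicts Assumption 1. ∎

### 5.2 Proof of Theorem 1

*Proof.* We show by induction on $d$ that $|T(G)|\le d!$ for every $G$ and every family satisfying Assumption 1. The case $d=1$ was noted above.

Let $d\ge2$ and $T(G)\ne\emptyset$. By Proposition 1, $T(G)$ is the union of the $d$ sets $\{t\in T(G):t_j=\tau_j\}$. On the $j$th set, the remaining coordinates solve
$$\prod_{i\ne j}g_i(t_i\zeta)=G(\zeta)/g_j(\tau_j\zeta).$$
The right side is a fixed formal power series, since $g_j(0)=1$. By induction each of the $d$ sets has at most $(d-1)!$ points, which proves the claim.

Now let $b\in\mathcal B(\beta)$. The characteristic function of $\xi$ is non-zero near the origin, so those of $b^\top X$ and $\beta^\top X$ agree there. Hence $b^\top\tilde X$ and $\beta^\top\tilde X$ have the same moments. This says that $(b_j^2)_j\in T(G)$ for $G(\zeta)=\prod_jg_j(\beta_j^2\zeta)$. Each point of $T(G)$ arises from at most $2^d$ vectors $b$. ∎

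### 5.3 Proof of Theorem 2

We need three lemmas.

**Lemma 1.** *Under Assumption 2, the map $b\mapsto P_b$ is injective on each chamber.*

*Proof.* If $P_a=P_b$, then $\phi_a=\phi_b$ on a real interval around zero, and hence on $\mathbb C$. Comparing the zeros of least modulus gives $\lambda_{\pi(1)}|a_{\pi(1)}|=\lambda_{\pi(1)}|b_{\pi(1)}|$. If this value is positive, the common sign gives $a_{\pi(1)}=b_{\pi(1)}$. We then cancel that factor and repeat. Once the leading value is zero, all remaining non-Gaussian covariates have coefficient zero in both vectors. The coefficient of a Gaussian covariate is then fixed by its sign and the remaining variance. ∎

The next lemma, proved in Appendix C, lets the Wasserstein distance control complex zeros without any loss.

**Lemma 2.** *Under Assumption 2, let $\beta^*\in\mathbb R^d$, let $\Gamma\subset\mathbb C$ be a circle on which $\phi_{\beta^*}$ does not vanish, and let $h$ be continuous on $\Gamma$. Put*
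$$H(b)=\frac1{2\pi i}\oint_\Gamma h(z)\frac{\phi_b'(z)}{\phi_b(z)}\,dz.$$
*There are a constant $C$ and a neighbourhood of $\beta^*$ in $\mathbb R^d$ on which $|H(a)-H(b)|\le C\,d_{W_1}(P_a,P_b)$.*

Taking a small circle about zero and $h(z)=z^{-r}$ shows that the same bound holds for each cumulant of $b^\top X$.

**Lemma 3.** *Let $p$ be a polynomial of degree less than $q$, and let $D>0$.*

1. *If the intervals $I,I'$ meet and $|I|\le D|I'|$, then $\int_I|p|\le C_{D,q}\frac{|I|}{|I'|}\int_{I'}|p|$.*
2. *If $p$ has a coefficient of modulus at least one and $I\subset[-D,D]$, then $\int_I|p|\ge c_{D,q}|I|^q$.*

*Proof.* For the first part, $I$ lies in the concentric $(2D+1)$-fold dilate of $I'$. By equivalence of norms on polynomials of degree less than $q$, the supremum of $|p|$ there is at most $C_{D,q}|I'|^{-1}\int_{I'}|p|$.

For the second, expand $p$ about an endpoint of $I$. Some coefficient still has modulus at least $c_{D,q}$. Rescale $I$ to $[0,1]$ and use equivalence of norms again. ∎

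We also record two observations. Given $u,v\in\mathbb R^d$, let $I_j$ be the open interval between $u_j$ and $v_j$, and give it the sign of $u_j-v_j$.

**(a)** If $(u_j-u_k)(v_j-v_k)\ge0$ and $I_j$ meets $I_k$, then they have the same sign. Otherwise, after possibly exchanging $j$ and $k$, a common point $x$ would satisfy $v_j<x<v_k$ and $u_k<x<u_j$.

**(b)** Consider a family of at most $d$ signed open intervals in which intersecting members have the same sign. Each component of their union carries one sign. So there are at most $d-1$ *switching points*, namely the right endpoints of the components that are followed by one of the opposite sign.

*Proof of Theorem 2.* Suppose the theorem fails. Then there is a sequence of pairs $a\ne b$ in $\Theta$, all in one chamber, along which
$$\delta/\|a-b\|_\infty^q\to0,\qquad\text{where }\delta=d_{W_1}(P_a,P_b).\tag{2}$$
We suppress the sequence index and pass to subsequences freely. By compactness, $a$ and $b$ converge. Since $\delta\to0$ and $b\mapsto P_b$ is continuous, Lemma 1 shows that they have the same limit $\beta^*$.

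**The symmetric setting.** We may assume that both vectors are non-negative and decreasing. The $r$th cumulant of $b^\top X$ is that of $X_1$ multiplied by $\sum_jb_j^r$. Lemma 2 thus gives
$$\Big|\sum_j(a_j^{r_i}-b_j^{r_i})\Big|\le C\delta\qquad(1\le i\le d).\tag{3}$$
By (a) and (b), the intervals $I_j$ between $a_j$ and $b_j$ have $e\le d-1$ switching points, all positive.

Choose a non-zero combination $p$ of $x^{r_1-1},\dots,x^{r_{e+1}-1}$ that vanishes at these points. By Descartes' rule of signs they are its only positive zeros, and they are simple. Normalise $p$ so that its largest coefficient has modulus one and it has the sign of $I_j$ on each $I_j$. By (3) and Lemma 3,
$$c\|a-b\|_\infty^{r_d}\le\sum_j\int_{I_j}|p|=\sum_j\int_{b_j}^{a_j}p\le C\delta.$$
This contradicts (2).

**The general setting.** All $\beta_j^*$ are non-zero, so we can write
$$a_j=\beta_j^*(1+u_j),\qquad b_j=\beta_j^*(1+v_j),\qquad u,v\to0.$$
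Let $J$ be the set of non-Gaussian indices, and put $\omega_j=\lambda_j|\beta_j^*|$.

*Step 1: weighted power sums.* For $k\in J$, choose a zero $z_k$ of $\varphi_k(\beta_k^*z)$ with $|z_k|=1/\omega_k$. Let $\mu_{jk}$ be its multiplicity as a zero of $\varphi_j(\beta_j^*z)$. Then $\mu_{kk}\ge1$, and $\mu_{jk}=0$ whenever $\omega_j<\omega_k$.

Take a small closed disc about $z_k$ that contains neither the origin nor any other zero of $\phi_{\beta^*}$. Eventually, the zeros of $\phi_a$ in the disc are exactly the points $z_k/(1+u_j)$, with multiplicities $\mu_{jk}$, and similarly for $\phi_b$. The residue theorem and Lemma 2, with $h(z)=(z_k/z-1)^r$, give
$$\Big|\sum_{j\in J}\mu_{jk}(u_j^r-v_j^r)\Big|\le C\delta\qquad(1\le r\le d).$$

For $K\ge1$ set $M_j=\sum_{k\in J}K^{\omega_k}\mu_{jk}$. Then
$$K^{\omega_j}\le M_j\le CK^{\omega_j},\tag{4}$$
with $C$ independent of $K$. For every polynomial $p$ of degree less than $d$ with coefficients bounded by $2^d$, we obtain
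$$\Big|\sum_{j\in J}M_j\int_{v_j}^{u_j}p\Big|\le C_K\delta.\tag{5}$$

*Step 2: discarding dominated intervals.* Let $I_j$ be the signed interval between $u_j$ and $v_j$, and $\ell_j$ its length. Along a subsequence, the set $J'=\{j\in J:\ell_j>0\}$ and the intersection pattern of its intervals are constant, and every ratio $\ell_j/\ell_k$ with $j,k\in J'$ converges in $[0,\infty]$. If $J'$ is empty, then (6) below is trivial, so assume it is not.

For $j,k\in J'$, say that $k$ *dominates* $j$ if $I_j$ meets $I_k$ and one of the following holds:

* $\ell_j/\ell_k\to0$;
* $\ell_j/\ell_k$ has a positive finite limit and $\omega_j<\omega_k$.

Put $w_j(p)=M_j\int_{I_j}|p|$. If $k$ dominates $j$, then Lemma 3 and (4) give
$$w_j(p)\le CK^{\omega_j-\omega_k}\,\frac{\ell_j}{\ell_k}\,w_k(p)$$
for all $p$ of degree less than $d$. Fix $K$ large enough to make the factor at most $1/(2d)$ for all pairs of the second kind. Far enough along the sequence, it is then at most $1/(2d)$ for pairs of the first kind as well.

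*Step 3: a test polynomial.* If two undominated intervals $I_j,I_k$ meet, their lengths are comparable and $\omega_j=\omega_k$. Since $a$ and $b$ share a chamber, $(u_j-u_k)(v_j-v_k)\ge0$. By (a), the two intervals have the same sign.

Apply (b) to the undominated intervals. Let $p=\pm\prod_i(x-x_i)$, where the $x_i$ are their switching points, with the sign chosen to agree with each undominated interval. The degree of $p$ is less than $d$. Eventually $|x_i|\le1$, so its coefficients are bounded by $2^d$.

Let $w=\max_jw_j(p)>0$. Each dominated index has $w_j(p)\le w/(2d)$, so the maximum is attained at an undominated index. All undominated indices contribute non-negative terms to the sum in (5). That sum is therefore at least $w/2$. Lemma 3 gives $w\ge c\max_{j\in J}\ell_j^d$, and hence
$$\ell_j^d\le C\delta\qquad(j\in J).\tag{6}$$

*Step 4: the Gaussian covariate.* Suppose there is one, with index $j_0$. Lemma 2 gives
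$$\Big|\sum_j\operatorname{Var}(X_j)(a_j^2-b_j^2)\Big|\le C\delta.$$
Since $|a_{j_0}+b_{j_0}|\ge2\rho$, (6) implies $|a_{j_0}-b_{j_0}|\le C\delta^{1/d}$.

In all cases $\|a-b\|_\infty^d\le C\delta$ along the subsequence, contradicting (2). ∎

### 5.4 Proof of Theorem 3

We use moment matching, as in lower bounds for finite mixtures [HK18, WY20].

**Lemma 4.** *Let $e_1<\dots<e_{d-1}$ be positive integers. Infinitely many $x\in(0,\infty)^d$ satisfy $\sum_jx_j^{e_i}=\sum_jj^{e_i}$ for all $i<d$.*

*Proof.* The case $d=1$ is trivial. Otherwise, by Descartes' rule, no non-zero combination of the monomials $x^{e_i-1}$ vanishes at all of $1,\dots,d$. The Jacobian of the constraints at $(1,\dots,d)$ thus has rank $d-1$, and the implicit function theorem gives a curve of solutions. ∎

*Proof of Theorem 3.* In the general setting, take $e_i=i$ and $\beta^*=\frac{\rho+R}2(1,\dots,1)$. In the symmetric setting, take $e_i=r_i$ and $\beta^*=0$. Choose distinct points $x^{(1)},\dots,x^{(4L)}$ from Lemma 4. With $\gamma_\sigma$ the density of the noise, the density of $P_{\beta^*+tx}$ is
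$$f_{x,t}(y)=\mathbb E\,\gamma_\sigma\big(y-(\beta^*+tx)^\top X\big)>0.$$

For $r<q$, the derivative $\partial_t^rf_{x,t}(y)|_{t=0}$ is the same at all the chosen points. In the general setting it is a symmetric polynomial in $x$ of degree $r$, so it is determined by the first $d-1$ power sums. In the symmetric setting it is a fixed multiple of $\mathbb E(x^\top X)^r$. This is determined by the cumulants of order less than $r_d$, and hence by the matched power sums. By the chain rule, the derivatives of $\sqrt{f_{x,t}}$ of order less than $q$ also agree at $t=0$.

Let $\mathrm{He}_r$ be the $r$th Hermite polynomial and $Y=(\beta^*+tx)^\top X+\xi$. Then
$$\frac{\partial_t^rf_{x,t}(y)}{f_{x,t}(y)}=\mathbb E\Big[(x^\top X/\sigma)^r\,\mathrm{He}_r(\xi/\sigma)\ \Big|\ Y=y\Big].$$
By Jensen's inequality, each moment of this ratio under $f_{x,t}$ is bounded uniformly in $t$. Now $\partial_t^q\sqrt{f_{x,t}}$ equals $\sqrt{f_{x,t}}$ times a fixed polynomial in these ratios, so its $L^2$ norm is bounded uniformly in $t$. Taylor's formula with integral remainder and Minkowski's inequality give
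$$\Big\|\sqrt{f_{x^{(i)},t}}-\sqrt{f_{x^{(1)},t}}\Big\|_2\le C_Lt^q.$$

Put $\beta^{(i)}=\beta^*+tx^{(i)}$ with $t=c'n^{-1/(2q)}$. For $c'$ small enough, these vectors lie in $\Theta$. Squared Hellinger distance is subadditive over products, and the law of the covariate sample does not depend on $\beta$. So the laws of the data under $\beta^{(i)}$ and $\beta^{(1)}$ are within total variation distance $C_L\sqrt n\,t^q\le1/4$, after decreasing $c'$ if necessary.

For a suitable $c_L$, the $\beta^{(i)}$ are more than $2c_Ln^{-1/(2q)}$ apart. A list of length $L$ can then be within $c_Ln^{-1/(2q)}$ of at most $L$ of them. Its success probability, averaged over the $4L$ parameters, is at most $L/(4L)+1/4=1/2$. ∎

## A Proof of Proposition 2

*Proof.* Fix an odd integer $\alpha>\max(k,2)$ and put $\varepsilon=(-1)^{(\alpha+1)/2}$. We claim that, for small $\eta>0$,
$$\varphi(s)=\exp\big(-s^2/2+\varepsilon\eta|s|^\alpha-\eta^2s^{2\alpha}\big)$$
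is a characteristic function. Write $e^{\varepsilon u-u^2}=1+\varepsilon u+u^2h(u)$, where $h$ and all its derivatives are bounded on $\mathbb R$. Then
$$\varphi(s)=e^{-s^2/2}+\eta\,\varepsilon|s|^\alpha e^{-s^2/2}+\eta^2s^{2\alpha}h(\eta|s|^\alpha)e^{-s^2/2}.$$

The inverse Fourier transform of the first term is the standard Gaussian density. That of the second is $\eta\psi(x)$, where
$$\psi(x)=\frac\varepsilon\pi\int_0^\infty s^\alpha e^{-s^2/2}\cos(sx)\,ds\sim\frac{\alpha!}{\pi|x|^{\alpha+1}}\qquad(|x|\to\infty),$$
by repeated integration by parts. The third term is $C^{\alpha+1}$, and its derivatives up to that order have $L^1$ norms $O(\eta^2)$. Its inverse transform is therefore $O(\eta^2(1+|x|)^{-\alpha-1})$.

For small $\eta$, the second transform dominates the third outside a fixed compact interval, and the Gaussian density dominates both inside it. The sum is thus positive, and integrates to $\varphi(0)=1$. It is a non-Gaussian density with finite moments of every order less than $\alpha$.

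For four i.i.d. covariates with this density, the law of $b^\top X$ depends only on $\sum_jb_j^2$, $\sum_j|b_j|^\alpha$ and $\sum_jb_j^{2\alpha}$. By Lemma 4, the solution set of $\beta=(1,2,3,4)$ is infinite. ∎

## B Proofs of Proposition 3 and Corollary 1

*Proof of Proposition 3.* Convolution does not increase $d_{W_1}$. By the triangle inequality, the supremum in question is at most
$$d_{W_1}(Q_n,P_\beta)+\sup_{b\in\Theta}d_{W_1}(b\sharp\Psi_n,b\sharp\Psi).$$
If $F$ is the distribution function of $P_\beta$, the first term has expectation at most $n^{-1/2}\int\sqrt{F(1-F)}$. The integral is bounded uniformly in $\beta$, because the third absolute moments are.

For the second term we use [VW96, Theorems 2.6.7 and 2.14.1]. For a measurable class of sets of VC dimension $V$, all contained in a set $E$, these give
$$\mathbb E\sup|\Psi_n-\Psi|\le C\sqrt{V\,\Psi(E)/n}.$$
For $x>0$, apply this to the half-spaces $\{b^\top X>x\}$ with $b\in\Theta$. For $x<0$, apply it to $\{b^\top X\le x\}$. In both cases $V\le d+1$, and we may take $E=\{R\|X\|_1\ge|x|\}$. Integrating over $x$,
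$$\mathbb E\sup_{b\in\Theta}d_{W_1}(b\sharp\Psi_n,b\sharp\Psi)\le\frac C{\sqrt n}\int_{\mathbb R}\mathbb P\big(R\|X\|_1\ge|x|\big)^{1/2}dx\le\frac C{\sqrt n}.\qquad∎$$

*Proof of Corollary 1.* Put $\tau=A/\sqrt n$. By Markov's inequality, with probability at least $1-C/A$ the supremum in Proposition 3 is at most $\tau$. On this event, $S$ contains $\mathcal B(\beta)\cap\Theta$ and $\hat b_1$, and $d_{W_1}(P_a,P_b)\le4\tau$ for all $a,b\in S$.

Take $b\in S$ and let $D=\min_l\|b-\hat b_l\|_\infty$. By the farthest-point rule, the $2^dd!+1$ points consisting of $b$ and the list are pairwise at least $D$ apart. Two of them share a chamber, so Theorem 2 gives $D^q\le4C\tau$.

In the symmetric setting, some signed permutation of $\beta$ shares a chamber with $\hat b_1$ and has response law $P_\beta$. Applying Theorem 2 to this pair gives the last claim. ∎

## C Proof of Lemma 2

Let $\mathcal O$ be the ring of germs of holomorphic functions of $(a,b)\in\mathbb C^{2d}$ at $(\beta^*,\beta^*)$, and let $\mathfrak m$ be the ideal of germs vanishing there. We use two standard facts [JP00]. The ring $\mathcal O$ is Noetherian. By Krull's intersection theorem, every ideal $\mathcal I$ satisfies $\mathcal I=\bigcap_N(\mathcal I+\mathfrak m^N)$.

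*Proof.* Put $F_z(a,b)=\phi_a(z)-\phi_b(z)$. Choose $s_0>0$ so that the characteristic function of $\xi$ has modulus at least $1/2$ on $[-s_0,s_0]$. The function $y\mapsto e^{isy}$ is $|s|$-Lipschitz, so for real $a,b$ and $s\in[-s_0,s_0]$,
$$|F_s(a,b)|\le2s_0\,d_{W_1}(P_a,P_b).$$
Let $\mathcal I$ be the ideal generated by these germs $F_s$. Each of its elements is a finite combination of them with holomorphic coefficients. It is therefore $O(d_{W_1}(P_a,P_b))$ for real $a,b$ near $\beta^*$. So it suffices to show that $H(a)-H(b)\in\mathcal I$.

Call a linear functional $\Lambda$ on $\mathcal O$ a *test* if it vanishes on $\mathcal I+\mathfrak m^N$ for some $N$. By Krull's theorem, a germ lies in $\mathcal I$ exactly when every test vanishes on it. A test is a finite combination of Taylor coefficients at $(\beta^*,\beta^*)$, so it commutes with differentiation and contour integration in $z$.

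For any test $\Lambda$, the function $z\mapsto\Lambda(F_z)$ is entire and vanishes on $[-s_0,s_0]$. It therefore vanishes identically, as does its derivative. Hence $F_z$ and $\partial_zF_z$ lie in $\mathcal I$ for every $z\in\mathbb C$.

For $z\in\Gamma$, the germs $\phi_a(z)$ and $\phi_b(z)$ are invertible, so
$$\frac{\phi_a'(z)}{\phi_a(z)}-\frac{\phi_b'(z)}{\phi_b(z)}=\frac{\phi_b(z)\,\partial_zF_z-\phi_b'(z)\,F_z}{\phi_a(z)\,\phi_b(z)}\in\mathcal I.$$
Multiplying by $h(z)$ and integrating over $\Gamma$ shows that every test vanishes on $H(a)-H(b)$. Thus $H(a)-H(b)\in\mathcal I$. ∎
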